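# A Characterization of Bounded Hereditary Integrality Gap for Stochastic and Fault-Tolerant Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the families of connection cost matrices, metric or not, on which the standard linear programming relaxation of the fault-tolerant facility location problem has a bounded integrality gap. The gap is hereditary: it is the worst case over all submatrices, opening costs, requirements, and non-increasing weights. There is a single obstruction, which we call a $K$-web. Without a $K$-web, a randomized LP-rounding algorithm, polynomial for fixed $K$, has ratio $O(K^7)$. With a $K$-web, the gap is $\Omega(\log\log K)$, even for unit requirements. As an application, the metric stochastic fault-tolerant problem on an explicit scenario tree, with openings at different nodes counted as different facilities, has a constant ratio for any number of stages. Its gap becomes unbounded when facilities may expire.

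**Keywords** Facility location problem · Integrality gap · Approximation algorithm · LP rounding

**Mathematics Subject Classification (2020)** 90C27 · 68W25 · 90C15

## 1 Introduction

The standard linear programming (LP) relaxation underlies much of the work on the facility location problem (FLP). For arbitrary connection costs, its integrality gap is logarithmic (cf. [16]). For metric costs, Shmoys et al. [25] show that the gap is a constant. Building on a result of OpenAI [22], Hajiaghayi et al. [15] prove that this constant is $1.463\ldots$, which matches the lower bound of Guha and Khuller [13].

In the fault-tolerant facility location problem (FTFLP), a client needs several open facilities and pays a weighted sum of its connection costs. For metric costs, Guha et al. [14] obtain the ratio 2.408 with non-increasing weights, and Byrka et al. [9] obtain 1.7245 with uniform weights. Ravi and Sinha [24] introduce the 2-stage stochastic FLP. Swamy and Shmoys [26] treat more stages in the black-box model, with a ratio linear in the number of stages. Wu et al. [28] combine the two features in the 2-stage stochastic fault-tolerant facility location problem (SFTFLP). They give a 5-approximation algorithm, and Ji et al. [17] improve the ratio to 3.8617.

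Wu et al. write the SFTFLP as an FTFLP in which some distances are replaced by $+\infty$. The triangle inequality is lost, yet the gap stays bounded. Priorities [20] and leases [21] lead to matrices of the same kind, and each has its own constant-factor analysis. An arbitrary pattern of infinite entries, however, encodes set cover. This raises the question of exactly which cost matrices keep the gap bounded.

For covering problems, the analogous question with gap one has a classical answer. A 0–1 matrix and all its submatrices have integral covering polyhedra if and only if the matrix is balanced, that is, it contains no odd cycle as a submatrix (Berge [7]; see Kolen [18] for an application to location). For a bounded hereditary gap (cf. [4]), the closest result is a sufficient condition of Chan et al. [10], namely linear shallow-cell complexity. It builds on Varadarajan [27] and is extended to multi-cover by Bansal and Pruhs [5]. This condition is not necessary, since vertex cover violates it, and it also fails for the balls of a general metric. Lower bounds are known for particular geometric systems [1, 3, 23]. We know of no earlier necessary and sufficient condition, even for weighted set cover.

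In this paper, we give such a condition for arbitrary cost matrices. A *$K$-web* is a submatrix, with positive weights on its clients, that has two properties. Each client has $K$ facilities that are more than $K$ times cheaper than all the others. No two facilities share more than a $1/K$ fraction of the weight of the clients for which either one is cheap. We prove the following.

- If there is no $K$-web, the FTFLP with non-increasing weights has a randomized LP-rounding $O(K^7)$-approximation algorithm, polynomial for fixed $K$ (Theorem 4.5).
- If there is a $K$-web, some instance with unit requirements on a submatrix has gap $\Omega(\log\log K)$ (Theorem 4.8).

Thus a family of matrices has a bounded hereditary gap if and only if it excludes $K$-webs for some $K$ (Theorem 4.9). We use this to classify several stochastic and multi-period models. Our constants are large, so they do not improve the known ratios for the metric 2-stage problem. Our lower bounds concern the relaxation and are not hardness results.

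The algorithm uses filtering [14, 25], bit-by-bit rounding [19], the sample-and-repair idea of [10, 27], and a lemma of Alon et al. [2] on partial concept classes. Its new ingredient is a decomposition that follows from the absence of webs (Lemmas 4.2 and 4.3). The lower bound passes to a random subset, as in [3, 23], with costs proportional to degrees, as in [12]. Its transfer of a solution from the sample to the whole instance is in the spirit of [6].

Section 2 defines the problem and the webs, and Sect. 3 describes the algorithm. Section 4 proves both bounds and gives the applications. Section 5 lists open questions.

## 2 The Fault-Tolerant Facility Location Problem with Arbitrary Costs

Let $F$ be a finite set of facilities, $D$ a finite set of clients, and $c=(c_{ij})$ a matrix with entries in $[0,+\infty]$. Client $j$ *may use* facility $i$ if $c_{ij}$ is finite. An *instance over* $c$ consists of subsets $F'\subseteq F$ and $D'\subseteq D$, opening costs $f_i\ge0$, integer requirements $r_j\ge1$, and weights $w_j^1\ge\dots\ge w_j^{r_j}\ge0$. We assume that each $j\in D'$ may use at least $r_j$ facilities of $F'$. The problem is the following integer program, which has connection variables only for finite entries.

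$$
\begin{aligned}
(IP)\quad \min\ &\sum_{i} f_iy_i+\sum_{j}\sum_{r=1}^{r_j}\sum_i w_j^rc_{ij}x_{ij}^r\\
\text{s.t. }&\sum_i x_{ij}^r\ge1, &&\forall j\in D',\ 1\le r\le r_j,\\
&\sum_{r=1}^{r_j}x_{ij}^r\le y_i, &&\forall i\in F',\ j\in D',\\
&x_{ij}^r,\ y_i\in\{0,1\}.
\end{aligned}\tag{2.1}
$$

Here $y_i=1$ opens $i$, and $x_{ij}^r=1$ makes $i$ the $r$th facility of $j$. The relaxation $(LP)$ allows all variables to lie in $[0,1]$. We write $F^*$ and $C^*$ for the opening and connection costs of an optimal fractional solution.

The *hereditary gap*, denoted by $\mathrm{gap}(c)$, is the least $\gamma\ge1$ such that the optimum of $(IP)$ is at most $\gamma(F^*+C^*)$ for every instance over $c$. Considering only instances with all $r_j=1$ defines $\mathrm{gap}_1(c)\le\mathrm{gap}(c)$.

The SFTFLP is a special case. We are given a scenario tree whose node $t$ is reached with probability $p_t>0$. Facilities are pairs $(i,t)$ with opening cost $p_tf_i^t$, and clients are pairs $(j,s)$ with weights $p_sw_j^r$. The connection cost is the distance between $i$ and $j$ if $t$ lies on the path from the root to $s$, and $+\infty$ otherwise. A tree of depth one gives the program of [28]. As in that program, different pairs count as different facilities.

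**Definition 2.1** Let $K\ge2$ be an integer. A *$K$-web* of $c$ consists of a set $V\subseteq F$ and a nonempty set $J\subseteq D$, with radii $\rho_j>0$ and weights $\lambda_j>0$ for $j\in J$, that satisfy the following.

- **(W1)** For each $j\in J$, the set $e_j:=\{v\in V:c_{vj}\le\rho_j\}$ has exactly $K$ elements, and $c_{vj}>K\rho_j$ for all $v\in V\setminus e_j$.
- **(W2)** For all distinct $u,v\in V$, we have $\lambda(u,v)\le\lambda(v)/K$, where
$$\lambda(v):=\sum_{j:\,v\in e_j}\lambda_j,\qquad \lambda(u,v):=\sum_{j:\,u,v\in e_j}\lambda_j.$$

We use the notation of (W2) for other weighted set families as well. Given $V$, a client determines $e_j$, which is the set of its $K$ cheapest facilities. Hence different sets satisfying (W1) come from different clients.

## 3 The Algorithm

Suppose that $c$ has no $K$-web. Its submatrices have none either, so we assume $F'=F$ and $D'=D$. Put $B_j(\rho):=\{i\in F:c_{ij}\le\rho\}$, and write $z(U):=\sum_{i\in U}z_i$ for a vector $z$. The symbol $\log$ has base two.

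Since $2/7<1/3$, there is an absolute constant $C_0\ge1$ such that, whenever $K\ge2$ and $M\ge C_0K^7$,

$$
2^{6K^4\log^2M}\exp\Big(-\frac{K^2M^{1/3}}2\Big)\le\frac1M,\qquad K\exp\Big(-\frac{M^{1/3}}8\Big)\le\frac1{2M},\qquad 128K^2\le M^{1/3}.\tag{3.1}
$$

Let $N_0$ be the least power of two that is at least $C_0K^7$.

A *range* on $V\subseteq F$ is a pair
$$(Q,H)=\big(B_j(\rho)\cap V,\ B_j(K\rho)\cap V\big),\qquad j\in D,\quad 0\le\rho<\infty.$$
We call $Q$ its *core* and $H$ its *hull*. The radius $0$ gives the same range as a sufficiently small positive radius. A family $\mathcal R$ of ranges *shatters* a set $U$ if, for each $U'\subseteq U$, some $(Q,H)\in\mathcal R$ has $Q\cap U=H\cap U=U'$.

Fix $W\subseteq V$, and let $\mathrm{sh}(\mathcal R)$ be the number of subsets of $W$ shattered by $\mathcal R$. Let $\mathcal R_v^+$ consist of the ranges in $\mathcal R$ whose core contains $v$, and $\mathcal R_v^-$ of those whose hull avoids $v$. The *completion* of $(Q,H)$ on $W$ is the set $T\subseteq W$ built as follows. Start with $T=\emptyset$ and the family $\mathcal R$ of all ranges on $V$, and scan the elements $v\in W$ in a fixed order.

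- If $\mathrm{sh}(\mathcal R_v^+)\ge\mathrm{sh}(\mathcal R_v^-)$, add $v$ to $T$, except when $v\notin H$. In that case, omit $v$ and set $\mathcal R:=\mathcal R_v^-$.
- Otherwise omit $v$, except when $v\in Q$. In that case, add $v$ and set $\mathcal R:=\mathcal R_v^+$.

**Algorithm 3.1** (LP-Rounding Algorithm without $K$-Webs)

**Step 1.** *Solving the relaxation and discretizing.*

Compute an optimal solution $(x,y)$ of $(LP)$, and set $O:=\{i:y_i\ge1/4\}$. Let $N$ be the least power of two with $N\ge\max\{N_0,8|F|\}$. Set $z_i:=0$ for $i\in O$, and $z_i:=\lfloor Ny_i\rfloor/N$ otherwise.

**Step 2.** *Halving.*

While $N>N_0$, run the following phase. Put $\delta:=N^{-1/3}$ and $V:=\{i:Nz_i\text{ is odd}\}$. Below, $M$ runs through the powers of two in $[N,N|F|]$. A range on $V$ is *$M$-sharp* if $|H|\le M$ and $|H\setminus Q|\le\delta M$.

**Step 2.1** *Building neighborhoods.* For each $M$, let $\mathcal E_M$ be the family of all $K$-element subsets of cores of $M$-sharp ranges. Find numbers $\xi_{vu}\ge0$, indexed by ordered pairs of distinct elements of $V$, such that

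$$
\sum_{u}\xi_{vu}\le3M^K\quad(v\in V),\qquad \sum_{v,u\in e,\ v\ne u}\xi_{vu}\ge1\quad(e\in\mathcal E_M).\tag{3.2}
$$

Join $u$ and $v$ by an edge if $\max\{\xi_{vu},\xi_{uv}\}\ge K^{-2}$. Order $V$ so that each element has at most $6K^2M^K$ earlier neighbors. Let $\Gamma_M(v)$ consist of $v$ and its earlier neighbors.

**Step 2.2** *Choosing test sets.* For each $v$ and $M$, group the $M$-sharp ranges by their completions on $\Gamma_M(v)$, and choose one *representative* from each group. The *$M$-tests* of $v$ are all sets
$$T_0\setminus(T_1\cup\dots\cup T_t),\qquad 0\le t\le K-2,$$
where $T_0,\dots,T_t$ are completions of arbitrary ranges on a common set $W$, and $W$ is the hull of one of these representatives.

**Step 2.3** *Sampling and repairing.* Draw independent uniform signs $\varepsilon_v\in\{-1,1\}$ for $v\in V$. Let $Z$ be the set of those $v$ that have, for some $M$, an $M$-test $T$ with $\varepsilon(T)<-K\delta M$. Put $\varepsilon'_v:=1$ on $Z$ and $\varepsilon'_v:=\varepsilon_v$ on $V\setminus Z$. Replace $z_v$ by $z_v+\varepsilon'_v/N$ for each $v\in V$, and then replace $N$ by $N/2$.

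**Step 3.** *Rounding.*

Open $S:=O\cup\{i:z_i>0\}$. Connect each client $j$ to its $r_j$ cheapest facilities in $S$, in order of cost.

## 4 Analysis

We first show that Algorithm 3.1 is well-defined and bound its cost. We then prove the converse and turn to the stochastic models.

### 4.1 The Approximation Ratio

Throughout this subsection, $c$ has no $K$-web. At the start of each phase, every $z_i$ is a multiple of $1/N$ in $[0,1/4]$. Indeed, a phase moves odd multiples to neighboring even multiples, and both $0$ and $1/4$ are even multiples. Lemmas 4.1–4.4 concern a single phase, conditioned on the earlier ones. We write $z$ and $z'$ for the vectors before and after it.

The counting argument in the first lemma is due to Alon et al. [2].

**Lemma 4.1** *The completion $T$ of $(Q,H)$ on $W$ satisfies $Q\cap W\subseteq T\subseteq H$. If $|W|=n$, there are at most $2^{K^2\log^2(n+1)}$ different completions on $W$.*

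*Proof* The inclusions follow from the construction. Suppose that a set of $K^2$ facilities were shattered. Its $K$-element subsets, with equal weights, would form a $K$-web, since $(K-1)/(K^2-1)\le1/K$. Subsets of shattered sets are shattered, so initially $\mathrm{sh}(\mathcal R)\le(n+1)^{K^2}$.

A set shattered by $\mathcal R_v^+$ or by $\mathcal R_v^-$ avoids $v$ and is shattered by $\mathcal R$. If both families shatter $U$, then $\mathcal R$ also shatters $U\cup\{v\}$. Therefore
$$\mathrm{sh}(\mathcal R)\ge\mathrm{sh}(\mathcal R_v^+)+\mathrm{sh}(\mathcal R_v^-),$$
and each exception in the scan at least halves $\mathrm{sh}(\mathcal R)$. The family $\mathcal R$ always contains $(Q,H)$, so it always shatters the empty set. Hence there are at most $K^2\log(n+1)$ exceptions. Their positions determine $T$, which gives the bound. □

**Lemma 4.2** *Step 2.1 can be carried out, and $|\Gamma_M(v)|+1\le M^{2K}$. For every $M$-sharp range $(Q,H)$ and every set $Z\subseteq V$, there are $v_1,\dots,v_l\in Q\setminus Z$, with $l<K$, such that*
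$$Q\setminus Z\subseteq\Gamma_M(v_1)\cup\dots\cup\Gamma_M(v_l).$$

*Proof* Suppose that (3.2) is infeasible. By Farkas' lemma, there are $\lambda_e\ge0$ for $e\in\mathcal E_M$ and $\mu_v\ge0$ for $v\in V$ with
$$\lambda(u,v)\le\mu_v\quad(u\ne v),\qquad \sum_e\lambda_e>3M^K\mu(V).$$
For each $e$, fix an $M$-sharp range $(Q_e,H_e)$ with $e\subseteq Q_e$. Form $V'$ by keeping each element of $V$ independently with probability $1/M$. Say that $e$ *survives* if $H_e\cap V'=e$. This has probability at least $M^{-K}(1-1/M)^{M-1}\ge M^{-K}/3$. Since $K\le M$,
$$\mathrm E\Big[\sum_{e\text{ survives}}\lambda_e-K\mu(V')\Big]>0.$$

Fix an outcome in which this difference is positive, and retain only the surviving sets. While some $v\in V'$ has current weight $\lambda(v)<K\mu_v$, delete $v$ and all sets containing it. The total weight deleted is at most the original value of $K\mu(V')$, so sets of positive weight remain. They satisfy (W1) because they survived. They satisfy (W2) because $\lambda(u,v)\le\mu_v\le\lambda(v)/K$. This is a $K$-web, a contradiction.

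So (3.2) has a solution. Each $v$ has $\xi_{vu}\ge K^{-2}$ for at most $3K^2M^K$ elements $u$. Thus every nonempty $U\subseteq V$ spans at most $3K^2M^K|U|$ edges, and it contains an element with at most $6K^2M^K$ neighbors in $U$. Repeatedly placing such an element last and removing it gives the order. By (3.1), $6K^2M^K+2\le M^{2K}$.

Finally, choose $v_1,v_2,\dots$ by always taking the last element of $Q\setminus Z$ that is not yet covered. The chosen elements are pairwise non-adjacent. By (3.2), every $K$-element subset of $Q$ contains an edge. Hence fewer than $K$ elements are chosen. □

We use Hoeffding's inequality in the following form. For $t>0$, a sum of at most $n$ independent uniform signs is below $-t$ with probability at most $\exp(-t^2/(2n))$.

**Lemma 4.3** *We have $\mathrm E z'_i\le(1+4/N)z_i$ for every $i$. Moreover, in every outcome, each $M$-sharp range $(Q,H)$ satisfies $\varepsilon'(Q)\ge-2K^2\delta M$.*

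*Proof* Fix $v$ and $M$. By Lemmas 4.1 and 4.2, there are at most $2^{4K^4\log^2M}$ representatives. On the hull of each, there are at most $2^{4K^2\log^2M}$ completions. The number of $M$-tests of $v$ is therefore at most
$$2^{(4K^4+4K^3)\log^2M}\le2^{6K^4\log^2M}.$$
The tests are chosen before the signs, and each has at most $M$ elements. As $\delta^2M\ge M^{1/3}$, a given test has sum below $-K\delta M$ with probability at most $\exp(-K^2M^{1/3}/2)$. By (3.1),
$$\Pr[v\in Z]\le\sum_M\frac1M\le\frac2N.$$
Hence $\mathrm E\varepsilon'_v\le4/N$. Since $z_v\ge1/N$ on $V$, the first claim follows.

For the second claim, take $v_1,\dots,v_l$ from Lemma 4.2. Let $(Q_t,H_t)$ be the representative that has the same completion on $\Gamma_M(v_t)$ as $(Q,H)$. Lemma 4.1 gives $Q\cap\Gamma_M(v_t)\subseteq H_t$. Consequently, the disjoint subsets
$$P_t:=(Q\cap H_t)\setminus(H_1\cup\dots\cup H_{t-1}),\qquad t=1,\dots,l,$$
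of $Q$ cover $Q\setminus Z$.

Fix $t$. On the set $H_t$, let $T_0$ be the completion of $(Q,H)$, and let $T_s$ be that of $(Q_s,H_s)$ for $1\le s<t$. Then $T:=T_0\setminus(T_1\cup\dots\cup T_{t-1})$ is an $M$-test of $v_t$. Since $v_t\notin Z$, we have $\varepsilon(T)\ge-K\delta M$.

The sets $T$ and $P_t$ can differ only inside $H\setminus Q$ and the sets $H_s\setminus Q_s$. All these ranges are $M$-sharp, so $T$ and $P_t$ differ in at most $K\delta M$ elements. Therefore
$$\varepsilon'(P_t)\ge\varepsilon(P_t)\ge-2K\delta M.$$
The elements of $Q$ outside the sets $P_t$ lie in $Z$, where $\varepsilon'=1$. Summing over $t$ completes the proof. □

The next lemma removes the sharpness assumption. If a range is not sharp, enlarging its radius gains mass, and the random signs are unlikely to destroy that gain. Put $\theta_N:=8K^2N^{-1/3}$.

**Lemma 4.4** *Suppose that $m:=z(B_j(\rho))\ge1/4$. There is a finite random radius $\rho'\ge\rho$ such that $z'(B_j(\rho'))\ge(1-\theta_N)m$ in every outcome, and $\mathrm E\rho'\le(1+1/N)\rho$.*

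*Proof* Put $m_t:=z(B_j(K^t\rho))$. Let $\tau$ be the least $t\ge0$ with $m_{t+1}\le(1+\delta)m_t$. It exists because the total mass is finite.

Let $M$ be the least power of two with $M\ge N\max\{1,m_{\tau+1}\}$. Then $M\le N|F|$ and $M\le4Nm_\tau$. Every element of $V$ has mass at least $1/N$, so the range of $j$ at radius $K^\tau\rho$ is $M$-sharp. By Lemma 4.3,
$$z'(B_j(K^\tau\rho))\ge m_\tau-2K^2\delta M/N\ge(1-\theta_N)m_\tau.$$
Let $t^*$ be the least $t\ge0$ with $z'(B_j(K^t\rho))\ge(1-\theta_N)m$, and put $\rho':=K^{t^*}\rho$. We have just shown that $t^*\le\tau$.

For $t<\tau$, put $a_t:=m_t-(1-\theta_N)m$. Since $m_t\ge(1+\delta)^tm$ and $\delta\le\theta_N\le1$, we have both $a_t\ge\delta m_t$ and $a_t\ge(t+1)\delta m$. The set $B_j(K^t\rho)\cap V$ has at most $Nm_t$ elements, and $\varepsilon'\ge\varepsilon$. Thus
$$\Pr[t^*>t]\le\exp\Big(-\frac{Na_t^2}{2m_t}\Big)\le\exp\Big(-\frac{(t+1)N^{1/3}}8\Big).$$
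By (3.1),
$$\mathrm EK^{t^*}\le1+\sum_{t\ge0}K^{t+1}\Pr[t^*>t]\le1+\sum_{t\ge0}(2N)^{-(t+1)}\le1+\frac1N.\qquad\square$$

**Theorem 4.5** *If $c$ has no $K$-web, Algorithm 3.1 always returns a feasible solution. Its expected cost is at most $2N_0F^*+3C^*$, where $N_0=O(K^7)$. For fixed $K$, it runs in polynomial time.*

*Proof* There are at most $|D|(2|F|+1)$ ranges in a phase. Shattered sets have fewer than $K^2$ elements, $|\mathcal E_M|\le|F|^K$, and each test is specified by at most $K$ ranges. The numbers of phases and of values of $M$ are logarithmic. This gives the running time.

The phases have $N\in\{2N_0,4N_0,\dots\}$. Summing over them and using (3.1),
$$\sum_N\frac1N\le\frac1{N_0},\qquad \sum_N\theta_N\le32K^2N_0^{-1/3}\le\frac14.\tag{4.1}$$

We begin with the opening cost. A positive final value $z_i$ is at least $1/N_0$. By Lemma 4.3 and (4.1), the final $z_i$ has expectation at most $2y_i$. Hence $\Pr[i\in S]\le2N_0y_i$. This bound also holds for $i\in O$.

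Next, fix $j$ and $r\le r_j$. Let $\rho_j^r$ be the least $\rho\ge0$ with $y(B_j(\rho))\ge r-1/2$. We claim that the $r$th smallest cost from $j$ to $S$ is always finite and has expectation at most $\frac32\rho_j^r$. Put $r':=r-|O\cap B_j(\rho_j^r)|$.

*Case 1.* If $r'\le0$, the facilities in $O$ prove the claim.

*Case 2.* If $r'\ge1$, then after Step 1,
$$z(B_j(\rho_j^r))\ge r'-\tfrac12-\tfrac18\ge\tfrac38r'.$$
Apply Lemma 4.4 in each phase to the radius produced by the previous phase. By (4.1), the mass within the current radius stays at least $\frac34\cdot\frac38r'\ge r'/4$, so the lemma always applies. The final radius is finite and has expectation at most $\exp(1/N_0)\rho_j^r\le\frac32\rho_j^r$. Since $z_i\le1/4$, at least $r'$ facilities within this radius have $z_i>0$. None of them belongs to $O$, which proves the claim.

It remains to compare the radii with $C^*$. Let $h\le r_j$. If exactly $n\ge1$ of $\rho_j^1,\dots,\rho_j^h$ exceed $\rho$, then $h-y(B_j(\rho))>n-1/2\ge n/2$. The constraints of $(LP)$ therefore give
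$$\sum_{r\le h}\sum_ic_{ij}x_{ij}^r\ge\int_0^\infty\max\{0,\,h-y(B_j(\rho))\}\,d\rho\ge\frac12\sum_{r\le h}\rho_j^r.$$
Multiply by $w_j^h-w_j^{h+1}\ge0$, where $w_j^{r_j+1}:=0$, and sum over $h$ and $j$. We obtain $\sum_{j,r}w_j^r\rho_j^r\le2C^*$. So the expected connection cost is at most $3C^*$. □

### 4.2 The Lower Bound

A web may itself have a cheap integral solution. For example, some set of facilities may meet every $e_j$ exactly once. We will destroy all such solutions by deleting facilities at random. To prepare for this, we extract a layered subsystem in which the early layers are too small to exploit the randomness in the later ones.

**Lemma 4.6** *Let $k\ge2$ be an integer and $0<\zeta\le1$. Put $L:=1+(8k/\zeta)^2$ and $R:=L^{k^3}$. Suppose that $(V,J)$ is a $K$-web with $K\ge12Rk^k/\zeta$. Then there are $U\subseteq V$, $J'\subseteq J$, positive weights $(\omega_j)_{j\in J'}$ of sum one, positive numbers $(\mu_v)_{v\in U}$, and a partition of $U$ into layers $V_1,\dots,V_m$ with the following properties. Here $d_v:=\omega(v)$ and $U_a:=V_1\cup\dots\cup V_a$.*

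*(a) For $j\in J'$, the set $e_j\cap U$ has $k$ elements, all in different layers.*

*(b) $\omega(u,v)\le\mu_v$ for all distinct $u,v\in U$, and $\mu(U)\le\zeta$.*

*(c) $\sum_{a=1}^m\big(|U_{a-1}|\sum_{v\in V_a}d_v^2\big)^{1/2}\le\zeta$.*

*Proof* Delete the facilities that lie in no $e_j$, and put $\nu_v:=\lambda(v)/K>0$. Then $\lambda(u,v)\le\nu_v$ and $\nu(V)=\sum_j\lambda_j$.

We first reduce the size of the sets. Keep each facility independently with probability $1/K$, and keep $j$ if exactly $k$ elements of $e_j$ remain. The latter event has probability
$$\binom KkK^{-k}(1-1/K)^{K-k}>\frac1{3k^k}.$$
Put $\eta:=3k^k/K\le\zeta/(4R)$. Comparing expectations shows that, in some outcome, the remaining sum of the $\nu_v$ is less than $\eta$ times the remaining sum of the $\lambda_j$. Restrict $V$, $J$, and the sets $e_j$ to this outcome. Scale $\lambda$ and $\nu$ by a common factor so that
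$$|e_j|=k,\qquad\sum_j\lambda_j=1,\qquad\lambda(u,v)\le\nu_v,\qquad\nu(V)\le\eta.$$

We next assign levels. Put $h_v:=\lambda(v)+kR\nu_v$, so that $h(V)\le2k$. Let
$$\ell(v):=\lceil\log_Lh_v\rceil+b_v,$$
where the $b_v$ are independent and uniform in $\{0,\dots,k^2-1\}$. A given set $e_j$ has $k$ different levels with probability at least $1/2$. Fix the $b_v$ so that the clients with this property have total weight at least $1/2$, and discard the other clients. Keep the numbers $h_v$ unchanged, and put $W_\ell:=\sum_{v:\ell(v)=\ell}h_v$.

Finally, form $U$ by keeping each $v$ independently with probability
$$\pi_v:=h_vL^{-\ell(v)}\in(L^{-k^2},1].$$
Let $J'$ consist of the clients with $e_j\subseteq U$. Put $\omega_j:=\lambda_j/\prod_{v\in e_j}\pi_v$ for these clients, and $\omega_j:=0$ otherwise. Then $\mathrm E\omega_j=\lambda_j$ and $\omega_j\le R\lambda_j$. Moreover,
$$\mathrm E[\omega_j\omega_{j'}]=\lambda_j\lambda_{j'}\prod_{u\in e_j\cap e_{j'}}\pi_u^{-1}.$$
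If $v\in e_j$, the sets $e_{j'}$ that contain $v$ and a second element of $e_j$ have total $\lambda$-weight at most $k\nu_v$. It follows that
$$\mathrm Ed_v^2\le\frac{\lambda(v)}{\pi_v}\big(\lambda(v)+kR\nu_v\big)\le h_vL^{\ell(v)}.$$

Take the level classes of $U$, in decreasing order of level, as the layers. Let $Y$ be the left side of (c). The expected number of elements of $U$ of level $\ell$ is $W_\ell L^{-\ell}$. Two applications of the Cauchy–Schwarz inequality give
$$\mathrm EY\le\sum_\ell\Big(W_\ell\sum_{\ell'>\ell}W_{\ell'}L^{\ell-\ell'}\Big)^{1/2}\le\frac{h(V)}{\sqrt{L-1}}\le\frac\zeta4.$$
Hence some outcome has $\sum_j\omega_j-Y/\zeta\ge1/4$. In this outcome, divide the weights by their sum, which is at least $1/4$. Then (a) and (c) hold, and (b) holds with $\mu_v:=4R\nu_v$. □

For the rest of this subsection, we write $e_j$ for $e_j\cap U$, and $j$ ranges over $J'$. For $S\subseteq U$, let $\mathrm{miss}(S)$ be the total $\omega$-weight of the clients with $e_j\cap S=\emptyset$.

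We need a standard consequence of the bounded differences inequality (see [8, Sects. 2.5 and 6.1]). Suppose that $G_1,\dots,G_n$ are functions of the same independent variables, and that changing the variable indexed by $v$ changes each function by at most $d_v$. Then
$$\mathrm E\max_{t\le n}(\mathrm EG_t-G_t)\le\Big(\frac{\ln n}2\sum_vd_v^2\Big)^{1/2}.\tag{4.2}$$

**Lemma 4.7** *In the setting of Lemma 4.6, let $g\ge1$, $\beta:=\exp(-2g)/g$, and $1\le q\le k/2$. Let $X$ contain each element of $U$ independently with probability $p:=q/k$. Then*
$$\mathrm E\min_{S\subseteq X}\big(\mathrm{miss}(S)+\beta\,d(S)\big)\ge\beta g-\frac{3q^2}{\sqrt k}-\zeta.$$

*Proof* We replace the integral choices by small fractional ones, one layer at a time, starting from the last layer. Put
$$\varphi(t):=\exp(-2t),\qquad s:=k^{3/2}/q,\qquad\kappa_u:=s(pd_u+\mu_u).$$
For $0\le a\le m$, $S\subseteq U_a$, and $z\in[0,p]^{U\setminus U_a}$, define
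$$\Phi_a(S,z):=\sum_{j:\,e_j\cap S=\emptyset}\omega_j\,\varphi\big(z(e_j\setminus U_a)\big)+\beta\,d(S)+\sum_{u\in U\setminus U_a}\big(\beta d_uz_u+\kappa_uz_u^2\big).$$
Let $\Psi_a$ be the minimum of $\Phi_a(S,z)$ over all $z$ and all $S\subseteq X\cap U_a$. Then $\Psi_m$ is the minimum in the statement. For every $t\ge0$, we have $\varphi(t)+\beta t\ge\beta g$, as one sees by considering $t\le g$ and $t\ge g$. Since $\sum_ud_uz_u=\sum_j\omega_jz(e_j)$, this gives $\Psi_0\ge\beta g$.

Fix $a\ge1$ and $S_0\subseteq U_{a-1}$. Let $G(S_0)$ be the minimum of $\Phi_a(S_0\cup T,z)$ over all $z$ and all $T\subseteq X\cap V_a$. It depends only on the indicators $X_v$ of the events $v\in X$, for $v\in V_a$. Removing $v$ from $T$ increases $\Phi_a$ by at most $d_v$. So changing $X_v$ changes $G(S_0)$ by at most $d_v$. Applying (4.2) to all subsets $S_0$ of $U_{a-1}$, and writing $\bar G(S_0):=\mathrm EG(S_0)$, we obtain
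$$\mathrm E\Psi_a\ge\mathrm E\min_{S_0\subseteq X\cap U_{a-1}}\bar G(S_0)-\Big(|U_{a-1}|\sum_{v\in V_a}d_v^2\Big)^{1/2}.\tag{4.3}$$

We now bound $\bar G(S_0)$ from below. Let $(T,z)$ be a minimizer, chosen as a function of $X\cap V_a$. For $v\in V_a$, put $\bar z_v:=\Pr[v\in T]\le p$. For $u\in U\setminus U_a$, put $\bar z_u:=\mathrm Ez_u$ and $\Delta_u:=z_u-\bar z_u$.

Consider a client with $e_j\cap S_0=\emptyset$, and write $t:=z(e_j\setminus U_a)$ and $\bar t:=\mathrm Et$.

*Case 1.* If $e_j$ avoids $V_a$, then $\mathrm E\varphi(t)\ge\varphi(\bar t)$ by convexity.

*Case 2.* Otherwise, $e_j\cap V_a=\{v\}$ for some $v$. The function $\varphi$ is convex and 2-Lipschitz on $[0,\infty)$, and $v\in T$ implies $X_v=1$. Therefore
$$
\begin{aligned}
\mathrm E\big[\mathbf 1_{v\notin T}\,\varphi(t)\big]&\ge(1-\bar z_v)\varphi(\bar t)-2\,\mathrm E\big[X_v|t-\bar t|\big]\\
&\ge\varphi(\bar t+\bar z_v)-2\sum_{u\in e_j\setminus U_a}\mathrm E\big[X_v|\Delta_u|\big].
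\end{aligned}
$$
The second step uses $1-\bar z_v\ge\varphi(\bar z_v)$, which holds because $\bar z_v\le1/2$.

Put $Y_u:=\sum_{v\in V_a}\omega(u,v)X_v$. Summed with the weights $\omega_j$, the losses in Case 2 are at most $2\sum_u\mathrm E[Y_u|\Delta_u|]$. Averaging preserves the linear terms of $\Phi_a$. For the quadratic terms, $\mathrm Ez_u^2=\bar z_u^2+\mathrm E\Delta_u^2$. Since $\kappa_u\Delta_u^2-2Y_u|\Delta_u|\ge-Y_u^2/\kappa_u$, we conclude that
$$\bar G(S_0)\ge\Phi_{a-1}(S_0,\bar z)-\sum_{u\in U\setminus U_a}\frac{\mathrm EY_u^2}{\kappa_u}-p^2\sum_{v\in V_a}\kappa_v.\tag{4.4}$$
The last sum pays for the quadratic terms that are new in $\Phi_{a-1}$.

Let $n_{u,a}:=\sum_{v\in V_a}\omega(u,v)$. Property (a) gives $n_{u,a}\le d_u$. With (b), this yields
$$\mathrm EY_u^2\le p^2n_{u,a}^2+p\mu_un_{u,a}\le\frac ps\,n_{u,a}\kappa_u.$$
The sum of $n_{u,a}$ over all $a$ and all $u\in U\setminus U_a$ is at most $k^2$. Also, $\kappa(U)\le s(q+\zeta)\le2sq$. Over all layers, the two error terms of (4.4) thus add up to at most
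$$\frac{pk^2}s+2p^2sq=\frac{3q^2}{\sqrt k}.$$
These terms do not depend on $S_0$, and $\Phi_{a-1}(S_0,\bar z)\ge\Psi_{a-1}$ whenever $S_0\subseteq X$. Insert (4.4) into (4.3), sum over $a$, and use (c). This gives $\mathrm E\Psi_m\ge\Psi_0-3q^2/\sqrt k-\zeta$. □

**Theorem 4.8** *For every integer $g\ge1$, there is $K_g\le2^{2^{O(g)}}$ with the following property. If $c$ has a $K$-web with $K\ge K_g$, then $\mathrm{gap}_1(c)\ge g/3-1$.*

*Proof* Put $\zeta:=\beta:=\exp(-2g)/g$, $q:=24g$, and $k:=\lceil(3q^2/\beta)^2\rceil=2^{O(g)}$. Let $K_g:=12Rk^k/\zeta$, with $R$ as in Lemma 4.6. Then $1/\beta\le K_g\le2^{2^{O(g)}}$.

Apply Lemma 4.6, and sample $X$ as in Lemma 4.7. Form an instance with facility set $X$ and opening costs $f_v:=\beta d_v$. Its clients are those $j\in J'$ with $|e_j\cap X|\ge q/2$. They have $r_j:=1$ and $w_j^1:=\omega_j/(K\rho_j)$.

Setting $y_v:=2/q$ on $X$ gives every client a unit of opening at cost at most $\rho_j$. Since $\mathrm E\,d(X)=pk=q$, the expected optimum of $(LP)$ is at most $2\beta+1/K\le3\beta$.

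In an integral solution $S$, a client with $e_j\cap S=\emptyset$ pays at least $\omega_j$, by (W1). The cost of $S$ is therefore at least $\mathrm{miss}(S)+\beta d(S)$ minus the $\omega$-weight of the omitted clients. By the Chernoff bound, a binomial variable of mean $q$ is below $q/2$ with probability at most $\exp(-q/8)\le\beta$. So the omitted weight has expectation at most $\beta$. By Lemma 4.7, the expected optimum of $(IP)$ is at least $(g-3)\beta$.

For every $X$, the integral optimum is at most $\mathrm{gap}_1(c)$ times the fractional one. Taking expectations gives $(g-3)\beta\le3\beta\,\mathrm{gap}_1(c)$. □

The two bounds together give our main result.

**Theorem 4.9** *Let $K(c)$ be the largest $K$ for which $c$ has a $K$-web, and let $K(c):=1$ if there is none. There are absolute constants $A_1,A_2>0$ such that*
$$A_1\log\log\big(K(c)+3\big)\le\mathrm{gap}_1(c)\le\mathrm{gap}(c)\le A_2K(c)^7.$$
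*For any family $\mathcal C$ of cost matrices, the following are equivalent.*

*(i) $\mathrm{gap}(c)$ is bounded on $\mathcal C$.*

*(ii) $\mathrm{gap}_1(c)$ is bounded on $\mathcal C$.*

*(iii) For some $K\ge2$, no matrix in $\mathcal C$ has a $K$-web.*

*When these conditions hold, the FTFLP over $\mathcal C$ has a randomized polynomial-time constant-factor approximation algorithm.*

*Proof* The upper bound is Theorem 4.5 with $K=K(c)+1$. The lower bound follows from Theorem 4.8 and $\mathrm{gap}_1(c)\ge1$. Clearly (i) implies (ii), and Theorem 4.8 shows that (ii) implies (iii). Theorem 4.5 shows that (iii) implies (i), and it supplies the algorithm. □

For matrices with entries in $\{0,+\infty\}$, the theorem characterizes bounded hereditary gap for weighted set cover and multi-cover.

### 4.3 Stochastic and Multi-Period Problems

A *restricted metric* is a matrix whose finite entries are distances in a metric space, where facilities and clients may share locations. A *spider with $l$ legs* consists of distinct facilities $v_1,\dots,v_l$, a client that may use all of them, and clients $j_1,\dots,j_l$ such that $j_a$ may use $v_a$ but no other $v_b$.

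**Lemma 4.10** *Let $c$ be the entrywise minimum of $s$ restricted metrics, none of which has a spider with $\sigma+1$ legs, where $s,\sigma\ge1$. Then $c$ has no $K$-web for $K=2s\sigma+1$.*

*Proof* Suppose that such a web exists, and order its clients by non-decreasing radius. For $v\in e_j$, color the pair $(v,j)$ by a restricted metric that attains $c_{vj}$. Mark $(v,j)$ if the clients $j'$ from $j$ onward for which $(v,j')$ has the same color have total weight at most $\sigma\lambda(v)/K$.

For each facility $v$ and each color, the marked pairs have weight at most $\sigma\lambda(v)/K$. All marked pairs together therefore have weight at most $s\sigma\sum_j\lambda_j$. Hence some client $j$ lies in at most $s\sigma$ marked pairs. It then lies in $\sigma+1$ unmarked pairs $(v_0,j),\dots,(v_\sigma,j)$ of a single color.

By (W2), the sets that contain $v_a$ and some other $v_b$ have weight at most $\sigma\lambda(v_a)/K$. Since $(v_a,j)$ is unmarked, there is a pair $(v_a,j_a)$ of the same color such that $\rho_{j_a}\ge\rho_j$ and $e_{j_a}$ contains no other $v_b$.

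In the metric of this color, the path $v_b,j,v_a,j_a$ has length at most $3\rho_{j_a}\le K\rho_{j_a}$. By (W1), the entry $(v_b,j_a)$ of this restricted metric must therefore be infinite for $b\ne a$. We have found a spider with $\sigma+1$ legs, a contradiction. □

**Corollary 4.11** *Consider metric distances, arbitrary opening costs and requirements, and non-increasing weights. The following problems have randomized approximation algorithms, polynomial for fixed $b$ and $s$.*

*(a) The SFTFLP of Sect. 2 on an explicit scenario tree of any depth has ratio $O(1)$.*

*(b) Suppose, in addition, that the facilities are partitioned into groups, and that at most $b$ groups are unavailable to each client–scenario pair. The ratio is $O((b+1)^7)$.*

*(c) Suppose that there are no scenarios, each client appears at a given time, and each facility is available during at most $s$ given time intervals. The ratio is $O(s^7)$.*

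*Proof* Part (a) is part (b) with $b=0$. In (b), the facilities of a spider have a common client, so their nodes lie on one path from the root. No two of them are in the same group, since every client that may use the deeper one could also use the other. The client attached to a deepest leg must exclude the groups of all the other legs. So there are at most $b+1$ legs.

In (c), take one restricted metric for each $t\le s$, using the $t$th interval of every facility that has one. Among three intervals with a common point, one lies in the union of the other two. So none of these matrices has a spider with three legs.

In each case, Lemma 4.10 and Theorem 4.5 apply. □

Two similar-looking models fall on the other side. The grids used below are close to those behind the lower bounds for rectangles in [23].

**Corollary 4.12** *The gap of $(LP)$ is unbounded in each of the following models, with arbitrary opening costs and client weights, even on the real line and with unit requirements.*

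*(a) Each facility operates at one given time, and each client accepts the times in a given window.*

*(b) The problem is given on a scenario tree of arbitrary depth, and each facility expires after a given stage.*

*Proof* Consider the points $z\in\{0,\dots,K-1\}^K$ and the axis-parallel lines of this grid. Each line has $K$ points, each point lies on $K$ lines, and two lines share at most one point. With unit weights, (W2) thus holds whether the points or the lines are the facilities. By Theorem 4.8, it suffices to realize (W1) for every $K$.

(a) The points are the facilities. Put $P:=3K^2$. Place $z$ at $\sum_tz_tP^t$, and let its time be its lexicographic rank. For the line through $z$ in direction $l$, create a client at $\sum_{t>l}z_tP^t$ with radius $KP^l$. Its window consists of the times of the points that agree with $z$ before coordinate $l$.

The points that agree with $z$ after coordinate $l$ are within distance $KP^l$ of this client. All other points are at distance at least $P^{l+1}-KP^l>K^2P^l$. So (W1) holds, and the set of this client is its line.

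(b) The lines are the facilities. Take the complete $K$-ary tree of digit strings of length at most $K$, with uniform probabilities, and attach a path of $K^K$ nodes below each leaf. Put $n(z):=\sum_tz_tK^{t-1}$. Client $z$ is located at $0$, appears at depth $K+n(z)$ on the branch through $z$, and has radius $(K+1)^{n(z)}$.

Consider the line through $z$ in direction $l$. The values of $n$ on the points that agree with $z$ after coordinate $l$ form an integer interval $[a,b]$. Offer the facility of this line at the node $(z_1,\dots,z_{l-1})$, place it at $(K+1)^a$, and let it expire after depth $K+b$.

A client $z'$ may use this facility exactly when it has the same first $l-1$ digits as $z$ and $n(z')\le b$. If also $a\le n(z')$, then $z'$ lies on the line and the facility is within its radius. If $a>n(z')$, the distance is at least $K+1$ times the radius. So (W1) holds. The scenario probabilities can be absorbed into the opening costs and the weights. □

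## 5 Concluding Remarks

We have shown that webs are the only obstruction to a bounded hereditary gap for the FTFLP, and that excluding them is enough for efficient rounding.

The quantitative bounds leave room for improvement. The upper bound cannot be sublinear in $K$: the problem of hitting all $(K-1)$-element subsets of a large set has no $K$-web, and its gap tends to $K-1$. The lower bound on $\mathrm{gap}_1$ cannot exceed $O(\log K)$: in the set cover problem given by the grid of Corollary 4.12, each facility covers only $K$ clients, so the greedy bound [11] applies. Finding the right orders of growth is open.

It also remains open whether the two models of Corollary 4.12 admit constant ratios through stronger relaxations, and whether a similar characterization exists for a suitable relaxation of the capacitated problem.

## References

[1] Alon, N.: A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.* **47**, 235–244 (2012)

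[2] Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: *Proc. of FOCS*, pp. 658–671 (2021)

[3] Balogh, J., Solymosi, J.: On the number of points in general position in the plane. *Discrete Anal.*, Paper No. 16 (2018)

[4] Bansal, N., Krishnaswamy, R., Saha, B.: On capacitated set cover problems. In: *Proc. of APPROX*, pp. 38–49 (2011)

[5] Bansal, N., Pruhs, K.: Weighted geometric set multi-cover via quasi-uniform sampling. *J. Comput. Geom.* **7**, 221–236 (2016)

[6] Barak, B., Hardt, M., Holenstein, T., Steurer, D.: Subsampling mathematical relaxations and average-case complexity. In: *Proc. of SODA*, pp. 512–531 (2011)

[7] Berge, C.: Balanced matrices. *Math. Program.* **2**, 19–31 (1972)

[8] Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities*. Oxford University Press, Oxford (2013)

[9] Byrka, J., Srinivasan, A., Swamy, C.: Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. In: *Proc. of IPCO*, pp. 244–257 (2010)

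[10] Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: *Proc. of SODA*, pp. 1576–1585 (2012)

[11] Chvátal, V.: A greedy heuristic for the set-covering problem. *Math. Oper. Res.* **4**, 233–235 (1979)

[12] Dvořák, Z., Ossona de Mendez, P., Wu, H.: 1-subdivisions, the fractional chromatic number and the Hall ratio. *Combinatorica* **40**, 759–774 (2020)

[13] Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. *J. Algorithms* **31**, 228–248 (1999)

[14] Guha, S., Meyerson, A., Munagala, K.: A constant factor approximation algorithm for the fault-tolerant facility location problem. *J. Algorithms* **48**, 429–440 (2003)

[15] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

[16] Hochbaum, D.S.: Heuristics for the fixed cost median problem. *Math. Program.* **22**, 148–162 (1982)

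[17] Ji, S., Xu, D., Du, D., Wang, Y.: LP-rounding approximation algorithms for two-stage stochastic fault-tolerant facility location problem. *Appl. Math. Model.* **58**, 76–85 (2018)

[18] Kolen, A.: Solving covering problems and the uncapacitated plant location problem on trees. *Eur. J. Oper. Res.* **12**, 266–278 (1983)

[19] Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. *Eur. J. Comb.* **7**, 151–160 (1986)

[20] Mahdian, M.: Facility location and the analysis of algorithms through factor-revealing programs. Ph.D. thesis, MIT, Cambridge, MA (2004)

[21] Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. *Discrete Optim.* **10**, 361–370 (2013)

[22] OpenAI: The approximation threshold for metric $k$-median. Preprint, github.com/openai/math (2026)

[23] Pach, J., Tardos, G.: Tight lower bounds for the size of epsilon-nets. *J. Am. Math. Soc.* **26**, 645–658 (2013)

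[24] Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. *Math. Program.* **108**, 97–114 (2006)

[25] Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: *Proc. of STOC*, pp. 265–274 (1997)

[26] Swamy, C., Shmoys, D.B.: Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* **41**, 975–1004 (2012)

[27] Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: *Proc. of STOC*, pp. 641–648 (2010)

[28] Wu, C., Xu, D., Shu, J.: An approximation algorithm for the stochastic fault-tolerant facility location problem. *J. Oper. Res. Soc. China* **1**, 511–522 (2013)
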